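\documentclass[11pt]{article}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{\textbf{PAYING DUMMIES TO ATTRACT NULL HOLDERS IN THE MUSEUM PASS PROBLEM}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rule that shares the revenue of a museum pass affects which audiences the museums seek, and hence how many passes go unused. We let each of $m$ museums choose its audience, at no cost, from a finite menu. The \emph{guarantee} of a rule is the worst ratio, over menus and pure equilibria, between the number of passes used and the largest feasible number (it is zero if an equilibrium can fail to exist). For every $m\geq2$, we find the best guarantee among all rules that are anonymous in the pass holders, additive or not. For odd $m$, it is the probability that a random permutation of $m-1$ objects has a fixed point. A similar formula holds for even $m$, and both tend to $1-1/\e$. The optimum is attained by a rule that satisfies \emph{equal treatment of equals}, \emph{revenue additivity}, and \emph{order preservation with dummies}. The equal attribution rule, which extends the Shapley rule, guarantees only $1/2$. Among anonymous additive rules that treat equals equally, any improvement requires solidarity: imposing \emph{$\tau$-order preservation with dummies} for some $\tau<1$, even only on problems without null holders, brings the best guarantee back to $1/2$.
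\end{abstract}

\newpage

\section{Introduction}

\citet{GZ03} posed the problem of dividing among several museums the money collected from a joint pass. Their answer, the Shapley rule, splits the price of each pass equally among the museums where it was used. \citet{BM15} characterized this rule by \emph{equal treatment of equals}, \emph{revenue additivity}, and \emph{dummy}. The same model describes subscription services that pay their providers according to use.

\citet{MS23} changed the model in two ways. They admitted \emph{null holders}, who buy a pass and visit nothing. They also weakened dummy to \emph{order preservation with dummies}, so that an unvisited museum may be paid, though never more than a visited one. The resulting rules pool a fraction of each pass, divide the pool uniformly, and give the rest to the museums visited. When only unused passes are pooled, one obtains the \emph{equal attribution rule}. In that paper the two changes have separate motives, realism and solidarity, and the visits are given. We ask whether they are connected. Can paying unvisited museums reduce the number of null holders, and by how much?

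Visits depend on what the museums offer. A museum that leaves a crowd shared with its rivals, in order to serve a neglected public, gives up its part of the passes of that crowd. Leaving is cheaper if it still receives something from those passes. A constant pooled fraction does not help, because it scales all gains and losses equally. A fraction that varies with the number of museums visited can help. To measure the effect, we let each museum choose its audience from a menu. The \emph{guarantee} of a rule is the proportion of the largest feasible number of used passes that is reached in every pure equilibrium, whatever the menus. A rule under which an equilibrium may not exist has guarantee zero.

Our main result (Theorem~\ref{main}) gives the best guarantee $\gamma_m$ among all rules for $m$ museums that satisfy \emph{pass holder anonymity}:
$$
\gamma_2=\gamma_3=\frac12,\qquad \gamma_4=\frac{19}{31},\qquad \gamma_5=\frac58,\qquad \gamma_6=\frac{651}{1031},\qquad\ldots\qquad \gamma_m\longrightarrow 1-\frac1\e .
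$$
The upper bound assumes no additivity, continuity, or symmetry among museums. Even so, it is attained by an explicit member of the family of \citet{MS23}. Thus, when it is feasible to attract every pass holder, the equal attribution rule may leave half of them null, while the optimal rule leaves at most about $37\%$ null if $m\geq6$.

We then ask how much solidarity is needed. For anonymous additive rules that treat equals equally, \emph{$\tau$-order preservation with dummies} removes the whole gain as soon as $\tau<1$ (Theorem~\ref{tau}). If instead the pooled fraction is capped at $b<(\e-2)/(\e-1)$, the best guarantee in the family is exactly $1/(2-b)$ for all large $m$ (Theorem~\ref{cap}). Finally, additive rules remain optimal among anonymous rules when the value of a used pass is any positive function of the number of museums visited (Theorem~\ref{general}).

Our games are closely related to the covering games of \citet{Ga09}, in which a player earns $f(s)$ from each element that she covers together with $s-1$ others. There, dividing the value of each element among its users gives only $1/2$ as the number of players grows (see also \citealp{MW13}). Gairing obtained $1-1/\e$ with a function $f$ whose total payments are not tied to a budget. \citet{PCM20} and \citet{PM22} computed the exact guarantee of each $f$ and optimized it by linear programming, and \citet{RPM17} determined the trade-off between the worst and the best equilibrium. We use their inequalities and their classification of elements into types, and our optimal rule is a modification of Gairing's function. There are two differences. First, a museum pass rule must pay out exactly the revenue, and we find the exact cost of this constraint. Second, the optimality of $f$ in those papers is relative to payoffs of the same separable form, whereas our bound covers every anonymous rule. Two further ideas come from mechanism design. Alternating sums over a cube were used by \citet{Wa80} as an obstruction to budget balance, and returning a surplus through rebates that leave incentives unchanged is the method of \citet{GC09} and \citet{Mo09}.

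Section 2 sets out the model, Section 3 defines the rules, and Section 4 lists the axioms. The results are proved in Section 5, and Section 6 discusses their scope.

\section{Benchmark model}

The set of \textbf{museums} $M=\{1,\ldots,m\}$ is fixed, with $m\geq2$, and the pass price is $1$. Throughout the paper, $k=m-1$. A \textbf{problem} consists of
\begin{itemize}
\item a finite non-empty set $N$ of $n$ \textbf{pass holders}, taken from an infinite population;
\item an \textbf{entrance matrix} $E\in\{0,1\}^{N\times M}$, with $E_{ai}=1$ when $a$ visits $i$.
\end{itemize}
We identify a problem with its matrix. Let $M_a$ be the set of museums visited by $a$, let $s_a=|M_a|$, and let $n_S(E)$ be the number of holders with $M_a=S$. A holder is \textbf{null} if $s_a=0$, and a museum is \textbf{dummy} if nobody visits it. The \textbf{enlarged domain} $\mathcal D$ contains all problems, and the \textbf{reduced domain} $\overline{\mathcal D}$ contains those without null holders. A \textbf{rule} assigns to each $E\in\mathcal D$ a vector $R(E)\in\mathbb R^m_+$ whose coordinates add up to $n$.

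A \textbf{competition} consists of a set $N$ and, for each museum $i$, a non-empty \textbf{menu} of subsets of $N$, called \textbf{audiences}. An audience is the public that one possible exhibition program would attract. A \textbf{profile} $A=(A_1,\ldots,A_m)$ selects one audience from each menu. It determines the problem in which $a$ visits $i$ if and only if $a\in A_i$, and we write $R(A)$ for the corresponding allocation. The rule observes the visits but not the menus. A profile is an \textbf{equilibrium} if no museum can increase its allocation by changing only its own audience.

The number of passes used is $W(A)=|A_1\cup\cdots\cup A_m|$. If every competition has an equilibrium under $R$, the \textbf{guarantee} $\gamma(R)$ is the largest $\gamma\in[0,1]$ such that
$$
W(A)\geq\gamma\, W(A^*)
$$
for every competition, every equilibrium $A$, and every profile $A^*$. Otherwise, $\gamma(R)=0$.

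Given two profiles $A$ and $A^*$, a holder has \textbf{type} $(x,y,z)$ if she visits $x$ museums only under $A$, $y$ museums under both profiles, and $z$ museums only under $A^*$. The possible types are the triples of non-negative integers with $x+y+z\leq m$.

\section{Allocation rules}

We begin with the family characterized by \citet[Theorem 5]{MS23}.

\medskip\noindent\textbf{Pooling rules}. Given numbers $\beta_a(S)\in[0,1]$, for each $E\in\mathcal D$ and each $i\in M$,
$$
R_i(E)=\sum_{a:\,s_a=0}\frac1m+\sum_{a:\,s_a>0}\left[\frac{\beta_a(M_a)}{m}+\bigl(1-\beta_a(M_a)\bigr)\frac{E_{ai}}{s_a}\right].
$$
The \textbf{uniform rule} has $\beta\equiv1$. The \textbf{equal attribution rule} $R^{EA}$ has $\beta\equiv0$, and it agrees with the Shapley rule on $\overline{\mathcal D}$.

The next parametrization is more convenient for the study of incentives.

\medskip\noindent\textbf{Size rules}. Given $q:\{1,\ldots,k\}\to\mathbb R$, and setting $q(0)=q(m)=0$,
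$$
R^q_i(E)=\sum_{a\in N}\left[\frac1m+\left(E_{ai}-\frac{s_a}{m}\right)q(s_a)\right].
$$
The payments add up to $n$, so $R^q$ is a rule whenever they are non-negative, in particular when $q$ is small. If $0\leq sq(s)\leq1$ for all $s$, then $R^q$ is the pooling rule that pools the fraction $\beta(s)=1-sq(s)$ of a pass used at $s$ museums.

Under $R^q$, a museum that attracts a holder who visits $s-1$ other museums gains $\frac km f(s)$, where
\begin{equation}\label{inc}
f(s)=\frac{(m-s)q(s)+(s-1)q(s-1)}{k},\qquad s=1,\ldots,m.
\end{equation}
We call $f$ the \textbf{incentive function} of $q$, and we put $f(0)=f(m+1)=0$. The equal attribution rule has $q(s)=1/s$, so that $f(1)=1$ and $f(s)=m/(ks)$ for $2\leq s\leq m$.

\begin{example}\label{ex}
Let $m=4$ and $N=\{1,\ldots,8\}$. Museum $i$ chooses between the mainstream audience $\{1,2,3,4\}$ and the specialized audience $\{i,4+i\}$. If all museums specialize, every pass is used. If all choose the mainstream, four holders are null and each museum receives $2$ under any pooling rule. A museum that alone specializes receives $\frac14+1+\frac34=2$ under $R^{EA}$. Hence the mainstream profile is an equilibrium. Under a size rule with $\beta(1)=0$ and $\beta(3)>0$, the same museum also receives $\beta(3)/4$ from each of the three holders that it loses, and it strictly prefers to specialize.
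\end{example}

Our last rule needs some constants. Let $\delta_r=\sum_{j=0}^r(-1)^j/j!$ be the probability that a random permutation of $r$ objects has no fixed point, and let $\delta_{-1}=0$. For $j=0,\ldots,m$, define
$$
c_j=\begin{cases}1/j!&\text{if }j\leq k\\ 1/(k\cdot k!)&\text{if }j=m\end{cases}
\qquad\text{and}\qquad
v_j=\begin{cases}\delta_{k-j}&\text{if $m$ is odd}\\ 1-\delta_{k-j}&\text{if $m$ is even.}\end{cases}
$$
Set $C=\sum_{j=1}^mc_j$, $V=\sum_{j=1}^mc_jv_j$, and $\chi=v_0/V>0$. Let $d$ be the largest odd number smaller than $m$, and let
\begin{equation}\label{fstar}
f^*(s)=(s-1)!\left[\chi\sum_{j=s}^mc_j-(\chi C-1)\mathbf 1_{\{s\leq d\}}\right],\qquad s=1,\ldots,m.
\end{equation}
With $1/C$ in place of $\chi$, this would be the function of \citet{Ga09}.

\medskip\noindent\textbf{Derangement rule}. The rule $R^*$ is the size rule given by $q^*/\max_s sq^*(s)$, where
$$
q^*(s)=\binom{k-1}{s-1}^{-1}\sum_{j=1}^s(-1)^{s-j}\binom{k}{j-1}f^*(j),\qquad s=1,\ldots,k.
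$$
Theorem~\ref{main} shows that $q^*\geq0$, so that $R^*$ is a pooling rule. Its first cases are the following.
\begin{center}
\begin{tabular}{ccl}
\toprule
$m$ & $\chi$ & $\beta(1),\ldots,\beta(m-1)$\\
\midrule
2 & $1$ & $0$\\
3 & $1$ & $0,\ 0$\\
4 & $12/19$ & $0,\ 17/19,\ 7/19$\\
5 & $3/5$ & $0,\ 3/5,\ 2/5,\ 2/5$\\
6 & $380/651$ & $0,\ 299/651,\ 193/651,\ 507/651,\ 271/651$\\
\bottomrule
\end{tabular}
\end{center}

\section{Properties}

We use four axioms from \citet{MS23}. The first two express impartiality toward holders and toward museums.

\medskip\noindent\textbf{Pass holder anonymity}. If $E'$ is obtained by permuting the rows of $E$, then $R(E')=R(E)$.

\medskip\noindent\textbf{Equal treatment of equals}. If $E_{ai}=E_{aj}$ for all $a\in N$, then $R_i(E)=R_j(E)$.

\medskip
We call a rule \emph{anonymous} if it satisfies the first axiom. For a given $N$, such a rule depends only on the numbers $n_S(E)$. The third axiom allows the accounts of disjoint groups of holders to be settled separately.

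\medskip\noindent\textbf{Revenue additivity}. If $E$ and $E'$ have disjoint sets of holders, and $E\oplus E'$ consists of the rows of both, then $R(E\oplus E')=R(E)+R(E')$.

\medskip
The last axiom limits what an unvisited museum can receive. Let $\tau\in[0,1]$.

\medskip\noindent\textbf{$\tau$-order preservation with dummies}. If $i$ is dummy in $E$ and $j$ is not, then $R_i(E)\leq\tau R_j(E)$.

\medskip
The case $\tau=1$ is \textbf{order preservation with dummies}. The case $\tau=0$ is the \textbf{dummy} axiom, restricted to problems with at least one visit. It is immediate from the formulas that size rules satisfy the first three axioms and that pooling rules satisfy order preservation with dummies.

\section{Results}

\subsection{The best guarantee}

The first lemma is known for covering games (\citealp{Ga09}; \citealp[Theorem 3]{PM22}), and its existence part is the argument of \citet{Ro73}. We include the short proof.

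\begin{lemma}\label{smooth}
Let $R$ be a size rule whose incentive function is a positive multiple of $f$. Every competition has an equilibrium. If $A$ is an equilibrium, $A^*$ is a profile, and holder $a$ has type $(x_a,y_a,z_a)$, then
\begin{equation}\label{eqsum}
\sum_{a\in N}\bigl[x_af(x_a+y_a)-z_af(x_a+y_a+1)\bigr]\geq0.
\end{equation}
Suppose also that $f(1)=1$, that $f\geq0$, and that for some $\lambda\leq1$,
\begin{equation}\label{cond}
sf(s)-f(s+1)\leq\lambda\quad\text{and}\quad sf(s+1)\leq\lambda,\qquad s=1,\ldots,k.
\end{equation}
Then $\gamma(R)\geq1/(1+\lambda)$.
\end{lemma}

\begin{proof}
When one museum changes its audience, its allocation changes by a fixed positive multiple of the change in $\sum_a\sum_{s=1}^{s_a}f(s)$. A profile that maximizes this sum is therefore an equilibrium. Adding over $i$ the conditions that $i$ does not gain by moving from $A_i$ to $A_i^*$ gives \eqref{eqsum}.

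For the last claim, we check that every type satisfies, with $s=x+y$,
$$
\mathbf 1_{\{y+z>0\}}+xf(s)-zf(s+1)\leq(1+\lambda)\mathbf 1_{\{s>0\}}.
$$
\begin{itemize}
\item If $s=0$, the left side is $\mathbf 1_{\{z>0\}}-z\leq0$.
\item If $y\geq1$, it is at most $1+(s-1)f(s)\leq1+\lambda$.
\item If $s\geq1$, $y=0$, and $z\geq1$, it is at most $1+sf(s)-f(s+1)\leq1+\lambda$.
\item If $s\geq1$ and $y=z=0$, it is $sf(s)$. This equals $1$ for $s=1$, and it is at most $2(s-1)f(s)\leq2\lambda\leq1+\lambda$ for $s\geq2$.
\end{itemize}
Adding over the holders and using \eqref{eqsum}, we obtain $W(A^*)\leq(1+\lambda)W(A)$.
\end{proof}

The incentive function of $R^{EA}$ satisfies \eqref{cond} with $\lambda=1$, since $\frac mk\cdot\frac{s}{s+1}\leq1$ for $s\leq k$. Hence $\gamma(R^{EA})\geq1/2$.

Because the total payment is fixed, not every $f$ is an incentive function. There is exactly one restriction. We call a sequence \emph{unimodal} if it is first non-decreasing and then non-increasing.

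\begin{lemma}\label{budget}
Let $f:\{1,\ldots,m\}\to\mathbb R$ and $F_s=\binom{k}{s-1}f(s)$. Then $f$ is the incentive function of some $q$ if and only if
\begin{equation}\label{alt}
\sum_{s=1}^m(-1)^s\binom{k}{s-1}f(s)=0.
\end{equation}
In that case, $\binom{k-1}{s-1}q(s)=\sum_{j=1}^s(-1)^{s-j}F_j$. If, moreover, $F$ is non-negative and unimodal, then $q\geq0$.
\end{lemma}

\begin{proof}
Put $Q_s=\binom{k-1}{s-1}q(s)$ for $1\leq s\leq k$, and $Q_0=Q_m=0$. After multiplication by $\binom k{s-1}$, equation \eqref{inc} reads $F_s=Q_s+Q_{s-1}$. The equations for $s\leq k$ give the stated formula, and the equation for $s=m$ is then \eqref{alt}. When it holds,
$$
Q_s=F_s-F_{s-1}+F_{s-2}-\cdots=F_{s+1}-F_{s+2}+F_{s+3}-\cdots.
$$
If $F$ is non-negative and unimodal, either $F_1\leq\cdots\leq F_s$ or $F_{s+1}\geq\cdots\geq F_m$. One of the two expressions then shows that $Q_s\geq0$.
\end{proof}

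The next lemma is the key to the upper bound. It shows that the restriction behind \eqref{alt} applies to every anonymous rule that admits equilibria, however it is defined.

\begin{lemma}\label{parity}
Let $R$ be an anonymous rule under which every competition has an equilibrium. Let $E$ and $E'$ be problems with the same holders such that, for some integer $t$,
$$
n_S(E)-n_S(E')=t(-1)^{|S|}\qquad\text{for all }S\subseteq M.
$$
Then $R(E)=R(E')$.
\end{lemma}

\begin{proof}
The case $t=0$ is anonymity. By exchanging $E$ and $E'$, we may assume $t>0$. Suppose $R(E)\neq R(E')$. Both allocations add up to $n$, so there are museums $i$ and $j$ with $R_i(E')>R_i(E)$ and $R_j(E)>R_j(E')$.

Let $A_1,\ldots,A_m$ be the audiences in $E$. Choose a set $B$ consisting of exactly $t$ holders with $M_a=S$ for each $S$ of even size. Give museum $i$ the menu $\{A_i,A_i\triangle B\}$, museum $j$ the menu $\{A_j,A_j\triangle B\}$, and every other museum only its audience in $E$.

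If exactly one of $i$ and $j$ takes its second audience, each set of odd size is visited by exactly $t$ members of $B$. The numbers $n_S$ are then those of $E'$, and the allocation is $R(E')$. If neither or both do so, the numbers are those of $E$, and the allocation is $R(E)$. Museum $j$ gains by switching in the first case, and museum $i$ in the second. This competition has no equilibrium, a contradiction.
\end{proof}

We can now build profiles that are equilibria under all these rules at once.

\begin{lemma}\label{test}
Let $\theta(x,y,z)$ be non-negative rational weights on the types, not all zero, such that for some $t\in\mathbb R$,
\begin{equation}\label{flow}
\sum_{x+y=s}x\,\theta(x,y,z)-\sum_{x+y=s-1}z\,\theta(x,y,z)=t(-1)^s\binom{k}{s-1},\qquad s=1,\ldots,m.
\end{equation}
There is a competition with menus $\{A_i,A_i^*\}$ in which the numbers of holders of the different types are proportional to $\theta$, and $A$ is an equilibrium under every rule as in Lemma~\ref{parity}.
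\end{lemma}

\begin{proof}
Take $K\theta(x,y,z)$ holders of type $(x,y,z)$. Divide them equally among all pairs $(S,S^*)$ of subsets of $M$ with $|S\setminus S^*|=x$, $|S\cap S^*|=y$, and $|S^*\setminus S|=z$. Here $K>0$ is chosen so that all these numbers are integers. A holder assigned to $(S,S^*)$ belongs to $A_i$ when $i\in S$, and to $A_i^*$ when $i\in S^*$.

When museum $i$ alone moves from $A_i$ to $A_i^*$, holders move between the visit sets $T\cup\{i\}$ and $T$, for $T\subseteq M\setminus\{i\}$. Fix $s$. By symmetry, the net number moving from $T\cup\{i\}$ to $T$ is the same for all $m\binom{k}{s-1}$ pairs $(i,T)$ with $|T|=s-1$. The sum of these net numbers is $K$ times the left side of \eqref{flow}, so each equals $(-1)^sKt/m$.

Consequently, $Kt/m$ is an integer, and the move of museum $i$ lowers $n_S$ by $(-1)^{|S|}Kt/m$ for every $S\subseteq M$. By Lemma~\ref{parity}, it leaves the allocation unchanged.
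\end{proof}

Our main result identifies the best guarantee and a rule that attains it.

\begin{theorem}\label{main}
For each $m\geq2$, the largest guarantee of a rule that satisfies pass holder anonymity is
$$
\gamma_m=\begin{cases}1-\delta_{m-1}&\text{if $m$ is odd}\\[0.2cm] 1-\dfrac{1-\delta_{m-1}}{C}&\text{if $m$ is even,}\end{cases}
\qquad\text{where}\quad C=\sum_{j=1}^{m-1}\frac1{j!}+\frac1{(m-1)(m-1)!}.
$$
It is attained by the derangement rule, which also satisfies equal treatment of equals, revenue additivity, and order preservation with dummies.
\end{theorem}

\begin{proof}
The definitions give $v_j\geq0$ for all $j$, $v_d=0$, and
\begin{equation}\label{diff}
v_s-v_{s-1}=\frac{(-1)^s}{(m-s)!},\qquad s=1,\ldots,m.
\end{equation}
A random permutation of $k$ objects has exactly $j$ fixed points with probability $\delta_{k-j}/j!$. Hence $\sum_{j=0}^mc_j\delta_{k-j}=1$, and
\begin{equation}\label{total}
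v_0+V=1\ \text{ if $m$ is odd},\qquad v_0+V=C\ \text{ if $m$ is even}.
\end{equation}
In both cases, $\gamma_m=V/(v_0+V)=1/(1+\chi)$.

We first show that $R^*$ is a pooling rule with $\gamma(R^*)\geq\gamma_m$. For $m\leq3$, direct substitution gives $R^*=R^{EA}$ and $\gamma_m=1/2$, a case already covered. Let $m\geq4$, and write $f=f^*$ and $\sigma=d!\,(\chi C-1)$. By \eqref{fstar}, $f(1)=1$, $f(m)=\chi/k$, and for $s=1,\ldots,k$,
\begin{equation}\label{rec}
\chi_s:=sf(s)-f(s+1)=\begin{cases}\chi&\text{if }s\neq d\\ \chi-\sigma&\text{if }s=d.\end{cases}
\end{equation}

\begin{itemize}
\item \emph{The function $f$ satisfies \eqref{alt}.} By \eqref{diff}, the left side of \eqref{alt}, divided by $k!$, equals
$$
\sum_{s=1}^m(v_s-v_{s-1})\frac{f(s)}{(s-1)!}=\chi\sum_{j=1}^mc_j(v_j-v_0)-(\chi C-1)(v_d-v_0)=\chi V-v_0=0.
$$
By Lemma~\ref{budget}, $f$ is the incentive function of $q^*$.

\item \emph{We have $0<\sigma<\chi$, and $\sigma<\chi/2$ if $m$ is odd.} For $m=4$, $C=31/18$, $\chi=12/19$, and $\sigma=10/19$. Let $m\geq5$. Then $\sigma/\chi=d!\,H/v_0$, where, by \eqref{total},
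$$
H=v_0C-V=(-1)^k\bigl[\delta_k(1+C)-1\bigr]=(-1)^k\Bigl(\delta_k-\frac1\e\Bigr)(1+C)+(-1)^k\,\frac{1+C-\e}{\e}.
$$
The alternating series for $1/\e$ and the bounds $1/m!<\sum_{j\geq m}1/j!<c_m$ give
\begin{equation}\label{tails}
\frac1{m+1}<k!\,(-1)^k\Bigl(\delta_k-\frac1\e\Bigr)<\frac1m
\qquad\text{and}\qquad
0<k!\,(1+C-\e)<\frac1{km}.
\end{equation}
In particular, $\e<1+C<2.73$, and so
$$
0<\frac{\e}{m+1}-\frac1{\e km}<k!\,H<\frac{2.73}{m}+\frac1{\e km}<\frac3m .
$$
If $m$ is even, then $d=k$ and $v_0>1/2$, so $\sigma/\chi<6/m\leq1$. If $m$ is odd, then $d=k-1$ and $v_0>1/3$, so $\sigma/\chi<9/(km)<1/2$.

\item \emph{The function $f$ satisfies \eqref{cond} with $\lambda=\chi$.} We now know that $0<\chi_s\leq\chi$. Backward induction from $f(m)=\chi/k$ gives
\begin{equation}\label{fb}
0<f(s+1)\leq\chi/s,\qquad s=1,\ldots,k,
\end{equation}
because $f(s)=(\chi_s+f(s+1))/s$ and $(\chi+\chi/s)/s\leq\chi/(s-1)$ for $s\geq2$. Also, $\chi=1-f(2)<1$, since $d\neq1$.

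\item \emph{The sequence $F_s=\binom k{s-1}f(s)$ is unimodal.} The difference $F_{s+1}-F_s$ has the sign of
$$
\Delta_s=(m-s)f(s+1)-sf(s)=(m-s-1)f(s+1)-\chi_s.
$$
If $s\leq(m-2)/2$, then $s+1<d$, and \eqref{rec} gives $f(s+1)\geq\chi/(s+1)$. Hence $\Delta_s\geq0$. If $s\geq(m-1)/2$ and $s\neq d$, then \eqref{fb} gives $\Delta_s\leq0$. Finally, $\Delta_d=-\chi_d<0$ for even $m$, while for odd $m$,
$$
\Delta_d=f(m-1)-\chi_d<\chi/3-\chi/2<0.
$$
\end{itemize}
By Lemma~\ref{budget}, $q^*\geq0$, and $q^*(1)=1$. Therefore $R^*$ is both a size rule and a pooling rule, and it satisfies the four axioms. By Lemma~\ref{smooth}, $\gamma(R^*)\geq1/(1+\chi)=\gamma_m$.

It remains to prove that no anonymous rule does better. Let $m\geq2$, and let $R$ be anonymous with $\gamma(R)>0$. Define
$$
\theta(j,0,1)=c_jv_j\quad(j=0,\ldots,k),\qquad\theta(k,1,0)=c_mv_m,
$$
and give weight zero to the other types. For each $s=1,\ldots,m$, the left side of \eqref{flow} is
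$$
\frac{v_s-v_{s-1}}{(s-1)!}=\frac{(-1)^s}{k!}\binom k{s-1}.
$$
Thus Lemma~\ref{test} provides an equilibrium $A$ and a profile $A^*$. Under $A^*$ every pass is used. Under $A$ the null holders are exactly those of type $(0,0,1)$. Hence $\gamma(R)\leq V/(v_0+V)=\gamma_m$.
\end{proof}

By \eqref{tails}, $\gamma_m=1-1/\e+O(1/m!)$. For $m\geq4$, the proof shows that $1/C<\chi<1$. So $\gamma_m$ lies strictly between $1/2$ and $C/(1+C)$, the value that Gairing's function achieves without a fixed budget.

\begin{remark}
Theorem~\ref{main} is robust to our conventions on equilibria.
\begin{itemize}
\item Inequality \eqref{eqsum} holds in expectation at any mixed or coarse correlated equilibrium, as in \citet{Ro15}. Under $R^*$, the expected number of passes used is then at least $\gamma_mW(A^*)$.
\item In the competition of Lemma~\ref{test}, $n_S$ depends only on $|S|$, both before and after a deviation. An anonymous rule that is also symmetric under permutations of the museums pays $n/m$ to everyone in both cases. For such a rule, $A$ is an equilibrium even if other competitions have none.
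\end{itemize}
\end{remark}

Dropping anonymity cannot change the limit $1-1/\e$. The proof combines partitions of the kind used by \citet{Fe98} with the idea of \citet{Ro14} that an equilibrium is a short certificate.

\begin{proposition}\label{all}
Every rule satisfies $\gamma(R)\leq1-(1-1/m)^m$.
\end{proposition}

\begin{proof}
Assume $\gamma(R)>0$. Choose $h\geq m$ with $m^{h-m}>h^m(m-1)^h$. Let $N=M^h$ and $P_i^\ell=\{a\in N:a_\ell=i\}$. For each surjection $\varphi:\{1,\ldots,h\}\to M$, give museum $i$ the menu $\{P_i^\ell:\varphi(\ell)=i\}$. This competition has an equilibrium $(P_1^{\ell_1},\ldots,P_m^{\ell_m})$, whose indices $\ell_i$ are distinct.

There are at least $m^{h-m}$ surjections and at most $h^m$ such profiles. So one profile $A$ is an equilibrium for more than $(m-1)^h$ surjections. At some index $\ell$, these surjections must take all $m$ values. Hence no museum $i$ gains by moving from $A_i$ to $P_i^\ell$, and $A$ is an equilibrium for the menus $\{A_i,P_i^\ell\}$. The sets $P_i^\ell$ cover $N$, while $W(A)=\bigl(1-(1-1/m)^m\bigr)n$.
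\end{proof}

\subsection{Bounded solidarity}

For $m\geq4$, the derangement rule pays dummies out of used passes. The next result shows that, under the other axioms, order preservation with dummies cannot be tightened to any $\tau<1$ without losing the entire gain. Its first step is in line with the bound on $\beta$ in \citet[Theorem 4]{MS23}, which vanishes as $n$ grows.

\begin{theorem}\label{tau}
Let $\tau<1$. Suppose that $R$ satisfies pass holder anonymity, equal treatment of equals, and revenue additivity on $\mathcal D$, and $\tau$-order preservation with dummies on $\overline{\mathcal D}$. Then $\gamma(R)\leq1/2$. The equal attribution rule satisfies these axioms and attains the bound.
\end{theorem}

\begin{proof}
The rule $R^{EA}$ is a size rule that pays nothing to dummies on $\overline{\mathcal D}$, and we know that $\gamma(R^{EA})\geq1/2$. For the upper bound, Theorem~\ref{main} allows us to assume $m\geq3$.

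Let $p^a(S)$ be the allocation when $a$ is the only holder and visits $S$. By \emph{equal treatment of equals}, $p^a(M)$ and $p^a(\emptyset)$ are uniform. By \emph{anonymity} and \emph{revenue additivity}, $p^a(S)+p^{a'}(M)=p^a(M)+p^{a'}(S)$. Thus $p^a(S)=p(S)$ does not depend on $a$, and $R(E)=\sum_ap(M_a)$.

Let $S\neq\emptyset$, and let $i,j\notin S$ be distinct, so that $p_i(S)=p_j(S)$. Consider $h$ holders who visit $S$ and one who visits only $j$. By \emph{$\tau$-order preservation with dummies}, $hp_i(S)\leq\tau(hp_i(S)+1)$. Since $h$ is arbitrary, $p_i(S)=0$.

Now define $L_i=\sum_{r\in M}p_i(M\setminus\{r\})-1/m$. These numbers add up to $k$. They are non-negative, because equal treatment and order preservation give $p_i(M\setminus\{r\})\geq1/m$ for $r\neq i$. Take disjoint groups $B_1,\ldots,B_m,P_1,\ldots,P_m$ with $|B_i|=K$ and $|P_i|=\lfloor KL_im/k\rfloor$. Museum $i$ chooses between
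$$
A_i=\bigcup_{r\neq i}B_r\qquad\text{and}\qquad A_i^*=B_i\cup P_i.
$$
Suppose that $i$ alone deviates from $A$. It then receives nothing from the groups $B_r$ with $r\neq i$, and $1/m$ from each member of $B_i$. Its income from $B_1,\ldots,B_m$ falls by $KL_i$. Its income from $P_i$ rises by at most $|P_i|k/m\leq KL_i$. So $A$ is an equilibrium, with $W(A)=Km$ and $W(A^*)\geq2Km-m$. Letting $K\to\infty$ completes the proof.
\end{proof}

A constant pooled fraction $\beta<1$ gives the same equilibria as $R^{EA}$. These mixtures of the uniform and equal attribution rules therefore have guarantee $1/2$ as well.

A cap on the pooled fraction is another way to limit solidarity, and its effect is gradual.

\begin{theorem}\label{cap}
Let $b\in[0,1]$. Every pooling rule with $\beta_a(S)\leq b$ for all $a$ and $S$ has guarantee at most $1/(2-b)$. If $b<(\e-2)/(\e-1)\approx0.418$, then for all sufficiently large $m$ an anonymous rule of this kind attains the bound.
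\end{theorem}

\begin{proof}
Take disjoint groups with $|B_i|=K$ and $|P_i|=\lfloor K(1-b)\rfloor$, for $i\in M$. Museum $i$ chooses between $A_i=\bigcup_{r\in M}B_r$ and $A_i^*=B_i\cup P_i$. By deviating from $A$, it loses at least $(1-b)/m$ on each of $kK$ holders, and it gains at most $k/m$ on each member of $P_i$. Hence $A$ is an equilibrium, and $W(A^*)/W(A)\to2-b$ as $K\to\infty$.

For the second claim, put $\lambda=1-b$ and $\lambda_0=1/(\e-1)$, so that $\lambda_0<\lambda\leq1$. Consider the limit of Gairing's function,
$$
g(s)=\lambda_0\left(\frac1s+\frac1{s(s+1)}+\frac1{s(s+1)(s+2)}+\cdots\right).
$$
It satisfies $sg(s)-g(s+1)=\lambda_0$ and $sg(s+1)\leq\lambda_0$, and $sg(s)$ decreases from $1$ to $\lambda_0$. Let $q(s)=\max\{g(s),\lambda/s\}$. Then $q(1)=1$ and $\lambda\leq sq(s)\leq1$, so the restriction of $q$ to $\{1,\ldots,k\}$ defines a pooling rule with fractions at most $b$. By considering the two terms of the maximum, we find
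$$
sq(s)-q(s+1)<\lambda\qquad\text{and}\qquad sq(s+1)<\lambda\qquad\text{for all }s\geq1.
$$
Choose $J$, independent of $m$, such that $q(s)=\lambda/s$ for $s\geq J$. For fixed $s$, \eqref{inc} shows that $f(s)\to q(s)$ as $m\to\infty$. Thus \eqref{cond} holds for all $s\leq J$ once $m$ is large. For $J<s\leq m$, we have $f(s)=\lambda m/(ks)$. So for $J<s\leq k$, both expressions in \eqref{cond} equal $\lambda\frac mk\cdot\frac s{s+1}\leq\lambda$. Lemma~\ref{smooth} gives a guarantee of at least $1/(1+\lambda)=1/(2-b)$.
\end{proof}

By Theorem~\ref{cap} and Proposition~\ref{all}, the best guarantee of a pooling rule with cap $b$ tends to $\min\{1/(2-b),\,1-1/\e\}$ as $m\to\infty$.

Revenue additivity is essential in Theorem~\ref{tau}. Without it, the only value of $\tau$ that has a cost is zero.

\begin{proposition}\label{nonadd}
Among the anonymous rules that satisfy $\tau$-order preservation with dummies on $\mathcal D$, the largest guarantee is $0$ if $\tau=0$, and $\gamma_m$ if $0<\tau\leq1$.
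\end{proposition}

\begin{proof}
Let $\tau=0$. Let museum $1$ choose between a single holder and all of $N$, and let the other museums have only the empty audience. Museum $1$ receives $n$ in both cases, so $\gamma(R)\leq1/n$ for every $n$.

Let $\tau>0$. Let $R^0$ divide the revenue equally among the non-dummy museums, or among all museums if $E=0$. Define $R=(R^0+\tau R^*)/(1+\tau)$ and $u=n/(m(1+\tau))$. If $E\neq0$, a dummy receives at most $\tau u$ and a non-dummy receives more than $u$. This proves the axiom.

It also shows that a museum strictly prefers any non-empty audience to the empty one when another museum is visited. The same is true when no other museum is visited: the empty audience yields $n/m$, and a non-empty one yields at least $(n+\tau n/m)/(1+\tau)$. We may therefore delete the empty audience from every menu that contains another one, without changing the equilibria or the maximum of $W$. After this deletion $R^0$ is constant, so $R$ and $R^*$ have the same equilibria. Theorem~\ref{main} gives $\gamma(R)=\gamma_m$.
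\end{proof}

The proportional, conditional equal attribution, and proportional attribution rules in \citet{MS23} pay nothing to dummies when $E\neq0$. All three have guarantee zero.

\subsection{Other objectives}

The organizer of the pass may also value second and later visits. Let $w(0)=0$ and $w(s)>0$ for $s=1,\ldots,m$. Define the \emph{$w$-guarantee} as before, with $\sum_aw(s_a)$ in place of $W$. Let $\rho^*$ be the least $\rho$ for which some $f$ satisfies \eqref{alt} and
\begin{equation}\label{lp}
w(y+z)+xf(x+y)-zf(x+y+1)\leq\rho\,w(x+y)\qquad\text{for every type }(x,y,z).
\end{equation}
This is the linear program of \citet{PCM20} with the additional constraint \eqref{alt}. It is feasible, with $f(s)=\max w$ for $1\leq s\leq m$ and $\rho$ large. The type $(0,1,0)$ shows that $\rho^*\geq1$.

\begin{theorem}\label{general}
The largest $w$-guarantee of a rule that satisfies pass holder anonymity is $1/\rho^*$. It is attained by a rule that also satisfies equal treatment of equals and revenue additivity.
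\end{theorem}

\begin{proof}
Let $f$ be optimal, and let $q$ be given by Lemma~\ref{budget}. For small $\varepsilon>0$, $R^{\varepsilon q}$ is a size rule. Adding \eqref{lp} over the holders and using \eqref{eqsum} shows that its $w$-guarantee is at least $1/\rho^*$.

For the upper bound, attach multipliers $\theta(x,y,z)\geq0$ to \eqref{lp} and a multiplier $t$ to \eqref{alt}. The dual constraints for $f(1),\ldots,f(m)$ are exactly \eqref{flow}. By linear programming duality, they have a solution with
$$
\sum\theta(x,y,z)\,w(x+y)=1\qquad\text{and}\qquad\sum\theta(x,y,z)\,w(y+z)=\rho^*.
$$
The solutions $(\theta,t)$ of \eqref{flow} with $\theta\geq0$ form a rational polyhedral cone, so this solution is a limit of rational ones. Applying Lemma~\ref{test} to them gives equilibria whose ratios tend to $1/\rho^*$, under every anonymous rule with a positive $w$-guarantee.
\end{proof}

\section{Conclusions}

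Order preservation with dummies was proposed on grounds of fairness. We have found a second reason for it. When museums choose their audiences, the family of rules that this axiom opens up contains a rule that is optimal, in the worst case, among all anonymous rules. With two or three museums the equal attribution rule is already optimal. From four museums on, it is better to pool a fraction of each pass that depends on the number of museums visited.

The model leaves out the cost of exhibition programs and the effect of those programs on the number of passes sold. The guarantee is also a worst-case measure, and we do not claim that the derangement rule does better than equal attribution in every competition.

We leave three questions open. The first is whether a non-additive rule that agrees with the Shapley rule on $\overline{\mathcal D}$ can guarantee more than $1/2$. The second is the exact optimum without anonymity, which lies between $\gamma_m$ and $1-(1-1/m)^m$. The third is to determine the objectives $w$ for which the rule in Theorem~\ref{general} can be chosen to satisfy order preservation with dummies.

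\end{document}
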